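\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{geometry}
\usepackage{tikz}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\title{Broken Lines and Completion to the Independence Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kubjas and Rosen determined which partial matrices extend to a nonnegative
rank-one matrix with entry sum one. We give a short, self-contained proof of
their theorem. One substitution turns completions into broken lines of length
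one in the plane, and turns their inequality into the triangle inequality. The
proof needs no differentiation, no reduction to diagonal patterns, and no
separate argument for empty rows and columns. The same substitution
parametrizes all completions of a positive partial matrix.

\noindent {\bf Key words:} rank-one completion; independence model; bipartite
graphs; triangle inequality.

\noindent {\bf AMS subject classifications:} 15A83; 05C50; 14P10.
\end{abstract}

\section{Introduction}

Fix $m,n\geq 1$. A \emph{partial matrix} with \emph{pattern}
$S\subseteq[m]\times[n]$ is a family $M=(m_{ij})_{(i,j)\in S}$ of real numbers.
It is \emph{positive} if all these numbers are. By a \emph{completion} of $M$ we
always mean a nonnegative $m\times n$ matrix of rank one and entry sum one that
agrees with $M$ on $S$. Such a matrix equals ${\bf u}^T{\bf v}$, where the
probability vectors ${\bf u}$ and ${\bf v}$ list its row sums and column sums.
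In statistical terms, it is the joint law of two independent random variables.
Kubjas and Rosen~\cite{KR} posed and solved two problems.

\begin{problem}\label{prob:exist}
Decide, by equations and inequalities in the entries of $M$, whether $M$ has a
completion.
\end{problem}

\begin{problem}\label{prob:all}
If $M$ has a completion, find all of them.
\end{problem}

Our purpose is to simplify the proof of their main theorem, which answers
Problem~\ref{prob:exist}. A small case shows the idea.

\begin{example}\label{ex:intro}
The matrix on the right completes the partial matrix on the left:
\[
\begin{pmatrix}
0.09 & 0.03 & ?\\
0.03 & ? & ?\\
? & ? & 0.16
\end{pmatrix}
\to
\begin{pmatrix}
0.09 & 0.03 & 0.48\\
0.03 & 0.01 & 0.16\\
0.03 & 0.01 & 0.16
\end{pmatrix}.
\]
Rank one forces the central entry $0.01$, so there are two known blocks, each
with sum $0.16$. Draw two adjacent vertical strips of width $\sqrt{0.16}=0.4$,
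and cross them by a broken line of length one, with one segment in each strip,
that ends at its initial height (Figure~\ref{fig:line}). The segments of the
upper line have length $0.5$ and rise by $0.3$ and $-0.3$. Length plus rise
gives the masses $0.8$ and $0.2$ of ${\bf u}$ on the two blocks. Length minus
rise gives the masses $0.2$ and $0.8$ of ${\bf v}$. The lower line gives the
only other completion, the transpose of this one.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.5]
\foreach \a in {0,4,8} \draw[gray] (\a,-3.4)--(\a,3.4);
\draw[dotted] (0,0)--node[below]{\small $0.4$}(4,0)--node[below]{\small $0.4$}(8,0);
\draw[very thick] (0,0)--node[above left]{\small $0.5$}(4,3)--node[above right]{\small $0.5$}(8,0);
\draw[dashed] (0,0)--(4,-3)--(8,0);
\node[right] at (4,1.1) {\small $0.3$};
\fill (0,0) circle (4pt);
\fill (8,0) circle (4pt);
\end{tikzpicture}
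\caption{\small The two completions in Example~\ref{ex:intro}.}
\label{fig:line}
\end{figure}

Rank-one completion without conditions on signs or sums was settled by Cohen,
Johnson, Rodman and Woerdeman~\cite{CJRW} and by Hadwin, Harrison and
Ward~\cite{HHW}. Kubjas and Rosen build on this in three stages. They treat
diagonal patterns by finding the minimum of $\sum a_i/u_i$ on a simplex with
partial derivatives and applying continuity. They then show that a block can be
contracted to a single entry. Finally they fill out a general pattern to blocks,
and use a second continuity argument for empty rows and columns. Later work
concerns tensors~\cite{KKKR}, log-linear models~\cite{CRY} and nonnegative
rank~\cite{KM}. We know of no other proof of the theorem for all patterns.

Here one formula,~\eqref{eq:UV}, replaces the three stages. It describes a block
by the \emph{difference} between its row mass and its column mass. This
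coordinate remains valid when the block sum is zero, so an empty row or column
can be treated as one more block.

Several ingredients are not ours. Lemma~\ref{lem:factor} is a form of the
results of~\cite{CJRW,HHW}, and we include its standard proof. For diagonal
patterns, Kubjas and Rosen observe that necessity follows from the
Cauchy--Schwarz inequality \cite[Proposition~2.14]{KR}; our necessity argument
is essentially that observation. They also apply the intermediate value theorem
in the direction $(t,-t,0,\ldots,0)$, using the coordinates ${\bf u}$
\cite[Proposition~3.3]{KR}. Formula~\eqref{eq:UV} is the classical recovery of
two numbers from their product and difference, used in optimization to write a
hyperbolic constraint as a norm constraint~\cite{LVBL}. For a pattern whose
graph is a forest with two components, our difference is, up to scale, the
linear form defining the singular locus in \cite[Corollary~4.5]{CRY}. What we
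add is the use of these differences as coordinates, and the resulting proof.

\textbf{Outline.}
Section~\ref{sec:graphs} introduces the block sums and proves the one lemma we
need. Section~\ref{sec:positive} proves the main theorem for positive partial
matrices, and Section~\ref{sec:zeros} deduces the version with zeros.
Section~\ref{sec:all}, which is not needed for these proofs, applies the same
formula to Problem~\ref{prob:all}. Statements in~\cite{KR,CRY} are cited by
their numbers in the arXiv versions.

\section{Completability: A Direct Proof}\label{sec:completability}

\subsection{Graphs and Block Sums}\label{sec:graphs}

Let $M$ be a positive partial matrix. Its pattern $S$ is the edge set of a
bipartite graph $G$ on the row vertices $r_1,\ldots,r_m$ and the column vertices
$c_1,\ldots,c_n$. Let $k$ be the number of connected components of $G$,
\emph{isolated vertices included}. Write $R_l\subseteq[m]$ and $C_l\subseteq[n]$
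for the rows and columns in the $l$-th component.

\begin{definition}\label{def:blocks}
We say that $M$ satisfies the \emph{cycle relations} if
\begin{equation}\label{eq:cycle}
m_{e_1}m_{e_3}\cdots m_{e_{2p-1}}=m_{e_2}m_{e_4}\cdots m_{e_{2p}}
\end{equation}
whenever $e_1,\ldots,e_{2p}$ are the consecutive edges of a cycle in $G$. In
that case, for a path $e_1,\ldots,e_{2p-1}$ from $r_i$ to $c_j$, put
\begin{equation}\label{eq:path}
\overline m_{ij}=\frac{m_{e_1}m_{e_3}\cdots m_{e_{2p-1}}}
{m_{e_2}m_{e_4}\cdots m_{e_{2p-2}}}.
\end{equation}
The $l$-th \emph{block sum} is $b_l=\sum_{i\in R_l,\,j\in C_l}\overline m_{ij}$.
It is zero for an isolated vertex.
\end{definition}

A \emph{factorization} of $M$ is a pair of nonnegative vectors
${\bf x}\in\mathbb R^m$, ${\bf y}\in\mathbb R^n$ with $x_iy_j=m_{ij}$ on $S$. We
abbreviate $\sum_{i\in R}x_i$ to ${\bf x}(R)$. The next lemma shows in
particular that the choice of path in~\eqref{eq:path} does not matter.

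\begin{lemma}[cf.~\cite{CJRW,HHW}]\label{lem:factor}
Let $M$ be a positive partial matrix.
\begin{enumerate}
\item If $({\bf x},{\bf y})$ is a factorization of $M$, then the cycle relations
hold and the quotient~\eqref{eq:path} equals $x_iy_j$. Hence
$b_l={\bf x}(R_l)\,{\bf y}(C_l)$ for all $l$.
\item If the cycle relations hold, then $M$ has a factorization with all
coordinates positive.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) View $x_i$ and $y_j$ as weights on $r_i$ and $c_j$. Each side
of~\eqref{eq:cycle} is the product of the vertex weights on the cycle. The
numerator of~\eqref{eq:path} is the product of the vertex weights on the path,
and the denominator is the same product without the two ends.

(2) Choose a rooted spanning tree in each component. Give the roots weight one.
Moving outward, give each other vertex the entry on the edge to its parent,
divided by the weight of the parent. Then $x_iy_j=m_{ij}$ on all tree edges. Any
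other edge $(i,j)$ closes a cycle with the tree path from $r_i$ to $c_j$.
By~\eqref{eq:cycle}, $m_{ij}$ is the quotient~\eqref{eq:path} along that path,
which is $x_iy_j$ by part~(1) applied to the tree edges.
\end{proof}

\subsection{Positive Partial Matrices}\label{sec:positive}

\begin{theorem}[{\cite[Theorem~2.12]{KR}}]\label{thm:main}
A positive partial matrix $M$ has a completion if and only if it satisfies the
cycle relations and
\begin{enumerate}
\item $b_1=1$, when $G$ is connected;
\item $\sum_{l=1}^k\sqrt{b_l}\leq 1$, when $G$ is not connected.
\end{enumerate}
\end{theorem}

In~\cite{KR} the first case is described by the equivalent condition that the
transitive closure of $G$ is $K_{m,n}$, and the sum omits the isolated vertices,
which contribute zero.

\begin{proof}
($\Rightarrow$) Let ${\bf u}^T{\bf v}$ be a completion, with ${\bf u},{\bf v}$
probability vectors. By Lemma~\ref{lem:factor}, the cycle relations hold and
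$b_l={\bf u}(R_l)\,{\bf v}(C_l)$. Thus $b_1=1$ if $G$ is connected, and always
\[
\sum_l\sqrt{b_l}\;\leq\;\sum_l\frac{{\bf u}(R_l)+{\bf v}(C_l)}{2}\;=\;1 .
\]

($\Leftarrow$) Take a positive factorization $({\bf x},{\bf y})$ from
Lemma~\ref{lem:factor}. If $G$ is connected, then ${\bf x}^T{\bf y}$ has entry
sum $b_1=1$ and is a completion. Otherwise some row and some column lie in
different components, so we may assume $R_1\neq\varnothing$ and
$C_2\neq\varnothing$. For ${\bf h}=(t,-t,0,\ldots,0)\in\mathbb R^k$, the quantity
\begin{equation}\label{eq:L}
L({\bf h})=\sum_l\sqrt{b_l+h_l^2}
\end{equation}
is at most $1$ at $t=0$ and at least $1$ at $t=1/2$. By continuity we can fix
$t\geq0$ with $L({\bf h})=1$. Put
\begin{equation}\label{eq:UV}
U_l=\sqrt{b_l+h_l^2}+h_l,\qquad V_l=\sqrt{b_l+h_l^2}-h_l .
\end{equation}
These numbers are nonnegative, $U_lV_l=b_l$, and $\sum U_l=\sum V_l=1$. If $R_l$
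is empty, then $b_l=0$ and $h_l\leq0$, so $U_l=0$. Likewise $V_l=0$ if $C_l$ is
empty. Hence
\begin{equation}\label{eq:uv}
u_i=U_l\,\frac{x_i}{{\bf x}(R_l)}\quad(i\in R_l),\qquad
v_j=V_l\,\frac{y_j}{{\bf y}(C_l)}\quad(j\in C_l)
\end{equation}
define probability vectors. Each $(i,j)\in S$ lies in some $R_l\times C_l$, and
$U_lV_l=b_l={\bf x}(R_l)\,{\bf y}(C_l)$ gives $u_iv_j=x_iy_j=m_{ij}$.
\end{proof}

\begin{remark}
The number $L({\bf h})$ is the length of the broken line with steps
$(\sqrt{b_l},h_l)$, which runs from $(0,0)$ to $(\sum\sqrt{b_l},0)$. An empty
row allows a vertical step up, and an empty column a vertical step down. The
inequality in the theorem says that a broken line of length one has its ends at
distance at most one. In the connected case there is only one step, so the line
cannot bend and equality is forced.
\end{remark}

\subsection{Partial Matrices with Zeros}\label{sec:zeros}

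\begin{definition}
For $I\subsetneq[m]$ and $J\subsetneq[n]$, let $X(I,J;S)$ consist of the partial
matrices with pattern $S$ that have two properties:
\begin{enumerate}
\item every specified entry in a row of $I$ or a column of $J$ is zero;
\item deleting these rows and columns leaves a positive partial matrix that
meets the conditions of Theorem~\ref{thm:main}.
\end{enumerate}
\end{definition}

The remaining pattern may be empty. Theorem~\ref{thm:main} and its proof include
that case.

\begin{theorem}[{\cite[Theorem~2.18]{KR}}]\label{thm:zeros}
A partial matrix $M$ with pattern $S$ has a completion if and only if
$M\in X(I,J;S)$ for some $I\subsetneq[m]$ and $J\subsetneq[n]$.
\end{theorem}

\begin{proof}
($\Rightarrow$) Given a completion ${\bf u}^T{\bf v}$, take the proper subsets
$I=\{i:u_i=0\}$ and $J=\{j:v_j=0\}$. These rows and columns of
${\bf u}^T{\bf v}$ vanish. Deleting them leaves a completion, with positive
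entries, of the rest of $M$, so Theorem~\ref{thm:main} gives $M\in X(I,J;S)$.

($\Leftarrow$) Complete the smaller partial matrix by Theorem~\ref{thm:main},
and fill the rows in $I$ and the columns in $J$ with zeros.
\end{proof}

\section{Describing All Completions}\label{sec:all}

The proof of Theorem~\ref{thm:main} used one broken line. Allowing all of them
answers Problem~\ref{prob:all} for positive partial matrices. Consider the cone
\[
H=\Bigl\{{\bf h}\in\mathbb R^k:\ \sum_l h_l=0,\quad
h_l\leq0\text{ if }R_l=\varnothing,\quad
h_l\geq0\text{ if }C_l=\varnothing\Bigr\}.
\]

\begin{proposition}\label{prop:param}
Let $M$ be a positive partial matrix with a positive factorization
$({\bf x},{\bf y})$. Formulas~\eqref{eq:UV} and~\eqref{eq:uv} define a
homeomorphism from $\{{\bf h}\in H:L({\bf h})=1\}$ onto the set of completions
of $M$. Its inverse is given by $h_l=({\bf u}(R_l)-{\bf v}(C_l))/2$.
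\end{proposition}

\begin{proof}
From~\eqref{eq:UV} onward, the proof of Theorem~\ref{thm:main} used only that
${\bf h}\in H$ and $L({\bf h})=1$. It produced a completion with
${\bf u}(R_l)-{\bf v}(C_l)=U_l-V_l=2h_l$.

Conversely, take any completion ${\bf u}^T{\bf v}$ and define ${\bf h}$ as in
the statement. Then ${\bf h}\in H$. Since $b_l={\bf u}(R_l)\,{\bf v}(C_l)$, we
have
\[
\sqrt{b_l+h_l^2}=\frac{{\bf u}(R_l)+{\bf v}(C_l)}{2}.
\]
So $L({\bf h})=1$, $U_l={\bf u}(R_l)$ and $V_l={\bf v}(C_l)$. This
gives~\eqref{eq:uv} at isolated vertices. On any other component,
Lemma~\ref{lem:factor} gives $u_iv_j=x_iy_j>0$ throughout $R_l\times C_l$. Thus
${\bf u}$ is proportional to ${\bf x}$ on $R_l$ and ${\bf v}$ to ${\bf y}$ on
$C_l$, and~\eqref{eq:uv} holds there too. Both maps are continuous.
\end{proof}

\begin{theorem}[{cf.~\cite[Theorem~3.1]{KR}}]
Let $M$ be a positive partial matrix that has a completion. If
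$\sum\sqrt{b_l}=1$, the completion is unique. If $\sum\sqrt{b_l}<1$, the set of
completions is homeomorphic to the set of unit vectors in $H$, which is
\begin{enumerate}
\item one point, if $k=2$ and $G$ has an isolated vertex;
\item two points, if $k=2$ and $G$ has no isolated vertex;
\item of dimension $k-2$ in general, and a sphere if $G$ has no isolated vertex.
\end{enumerate}
\end{theorem}

\begin{proof}
Along each ray of $H$, the function $L$ increases continuously and strictly from
$\sum\sqrt{b_l}$ to infinity. If $\sum\sqrt{b_l}=1$, the only solution of $L=1$
is therefore ${\bf h}=0$. If $\sum\sqrt{b_l}<1$, each ray contains exactly one
solution, and it is nonzero. Then ${\bf h}\mapsto{\bf h}/\|{\bf h}\|$ is a
continuous bijection from the compact set of solutions to the unit vectors of
$H$, hence a homeomorphism. Now apply Proposition~\ref{prop:param}.

Finally, $\dim H=k-1$, because the point of $H$ with $h_l=|R_l|/m-|C_l|/n$
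satisfies every sign condition strictly. The cone $H$ is the whole hyperplane
$\sum h_l=0$ exactly when $G$ has no isolated vertex. This gives the three
cases.
\end{proof}

\end{document}
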